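\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\vx{\boldsymbol{x}}
\newcommand\vq{\boldsymbol{q}}
\newcommand\vxi{\boldsymbol{\xi}}
\newcommand\vrho{\boldsymbol{\rho}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cO{\mathcal{O}}
\newcommand\cX{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Size and Optimal Computation of Exact Reachable Sets for Third-Order Path Parameterization}
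\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reachability-based solvers for third-order optimal path parameterization replace the backward reachable polygons by inner approximations, because the exact polygons are considered intractable. This paper determines how large the exact polygons are and how fast they can be computed under linear constraints. Both answers depend on the number $M$ of constraints and the number $Z$ of folding stages, which are detected by a sign test. The largest possible number of vertices is $\Theta(2^ZM)$. For a fixed path with simple zero-inertia points, $Z$ stays bounded under uniform grid refinement, so the growth is linear. In the worst case, convexified jerk limits on two axes produce $2^N$ vertices in $N$ stages. Nevertheless, all backward reachable sets can always be computed exactly, in compressed form, with $\cO(M(Z+\log M))$ arithmetic operations. This bound is optimal for algebraic computation trees that report the number of vertices. Two neighboring problems are hard: counting vertices is \#P-hard for third-order bidirectional reachable sets and for fourth-order backward reachable sets. As an application, reachability-augmented dual dynamic programming can be run without conservative sets and without its local exactness hypothesis.
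\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{O}{ptimal} path parameterization (OPP) chooses the speed at which a robot follows a prescribed path. Many solvers first compute the backward reachable sets, which contain the states from which the rest of the path can be completed. In second-order OPP (OPP2), these sets are intervals \cite{pham2018}. In third-order OPP (OPP3) with convexified jerk limits, they are polygons.

Wang, Yan, Hu, and Li \cite{wang2026} build their reachability-augmented dual dynamic programming (RDDP) on these polygons. They regard an exact representation as intractable, since edges accumulate from stage to stage \cite[Section V-B]{wang2026}, and they limit the number of vertices. This discards feasible states. It also introduces an extra hypothesis, called local exactness, into their convergence theorem.

The accumulation itself does not seem to have been quantified. This paper answers three questions about it:
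\begin{enumerate}
\item \textbf{Size}: How many vertices can an exact reachable set have, and which constraints are responsible?
\item \textbf{Computation}: What does it cost to compute and query all the exact sets?
\item \textbf{Limits}: Do the answers extend to bidirectional reachable sets or to higher orders?
\end{enumerate}

\begin{table*}[!t]
\centering
\caption{Computation of all third-order reachable sets for $N$ stages with $N_\text{cons}$ linear constraints each. Here $M=\Theta(NN_\text{cons})$, and $N_\text{ver}$ is a vertex budget.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Method & Constraints & Result & Operations \\ \midrule
Feasibility polygons \cite{durfee2019} & Bounds on values, first and second differences & Exact & $\cO(N)$ \\
Projection \cite{wang2026}, after \cite{dio2025} & Arbitrary & Inner approximation & $\cO(NN_\text{ver}(N_\text{cons}+N_\text{ver}))$ expected \\
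Searching and clipping \cite{wang2026} & Arbitrary & Inner approximation & $\cO(N(N_\text{cons}+N_\text{ver})^2)$ expected \\
\textbf{This paper} & Arbitrary & Exact & $\cO(M(Z+\log M))$ \\ \bottomrule
\end{tabular}
\end{table*}

\subsection{Related Works}

\subsubsection{Reachable Sets in OPP}
Dio et al.\ \cite{dio2025} extended the reachability analysis of \cite{pham2018} to jerk limits by means of inner polygons, and \cite{wang2026} gave two improved constructions. Singularities of continuous OPP3 are studied in \cite{pham2017}. Chen and Ding \cite{chen2026} use the fact that discretized constraints couple three consecutive samples. They observe that the two outer coefficients have the same sign away from axis reversals, and derive a lattice of speed profiles from this. The same sign pattern is used below to count vertices.

\subsubsection{Shadows of Sparse Polytopes}
A reachable polygon is a planar projection, or shadow, of a sparse polytope. The closest earlier result is due to Durfee, Gao, Rao, and Wild \cite{durfee2019}. For bounds on the values and on the first and second differences of a sequence, they prove that the shadows have $\cO(N)$ vertices and compute them in linear time with lazy affine maps. Their model excludes general mixed state-control constraints, such as the jerk limits of several axes.

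General three-variable constraints admit exponentially large shadows, as Goldfarb's cube shows \cite{goldfarb1994,amenta1999,gartner2013}. The examples below are variants of this construction, built from the reflection relations of \cite{bental2001,kaibel2011}. A single membership or support query on a shadow is a linear program over the whole remaining horizon. A recent preprint reports a strongly polynomial bound of high degree for general linear programs \cite{splp2026}. Hardness results for computing and comparing projections appear in \cite{tiwary2008,kellner2015}, where the dimension of the projection is part of the input.

\subsubsection{Compressed Sequences}
Eppstein \cite{eppstein2015} stores polygons in search trees with lazy translations and merges them destructively. Rytter \cite{rytter2003} represents long strings by balanced trees with shared subtrees. The data structure below combines this sharing with the lazy maps of \cite{durfee2019}. The hardness proof adapts an encoding of subset sum used for compressed strings \cite{lohrey2006,lifshits2007}.

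\subsection{Key Ideas and Challenges}

One backward step lifts a polygon to a prism, intersects the prism with the constraints of the stage, and projects the result in another direction. An old vertex has at most two images. The first idea is that, apart from four extreme vertices, both images survive only if the stage contains two constraints of opposite orientation. Such a stage is called folding.

Folding is the obstacle to computation, since it can double the size of the polygon. The second idea is that the doubling consists of copying. For a stage with $m$ constraints, the new boundary is made of $\cO(m)$ segments and $\cO(m)$ affine images of arcs of the old boundary. The difficulty is to show that the number of pieces does not depend on the old polygon, and to find the pieces without scanning it.

\subsection{Contributions and Comparison with Existing Methods}

Table \ref{tab:comparison} compares the resulting algorithm with earlier ones.
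\begin{enumerate}
\item \textbf{A sharp size bound.} Exact backward reachable sets have at most $6\cdot2^ZM$ vertices, which is tight up to a constant factor (Theorem \ref{thm:size}). The size is linear for a fixed nondegenerate path (Proposition \ref{prop:fixed}), and can be exponential under jerk limits on two axes (Proposition \ref{prop:physical}).
\item \textbf{An optimal exact algorithm.} All sets are computed in $\cO(M(Z+\log M))$ operations, which is at most quadratic even when the sets are exponentially large (Theorem \ref{thm:algorithm}). A matching lower bound holds (Theorem \ref{thm:lower}).
\item \textbf{The limit of tractability.} Comparing a forward set with a backward set is coNP-complete, and counting the vertices of their intersection is \#P-hard. At order four, counting is \#P-hard for backward sets alone (Theorem \ref{thm:hard}).
\end{enumerate}

\section{Problem Formulation and Preliminaries}\label{sec:formulation}

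\subsection{Formulation of OPP3}

We use the discretization of \cite{wang2026}. A path $\vq(s)$ is sampled at $0=s_0<\dots<s_N=s_\text{f}$, with $\Delta_k=s_{k+1}-s_k$. The state is $\vx_k=(x_k,y_k)$, where $x=\frac12\dot s^2$ and $y=\ddot s$. A scalar control $u_k$ acts by
\begin{equation}\label{eq:dynamics}
x_{k+1}=x_k+\Delta_ky_k+\tfrac12\Delta_k^2u_k,\quad y_{k+1}=y_k+\Delta_ku_k.
\end{equation}
Stage $k<N$ has $m_k$ constraints, called \emph{rows}, of the form
\begin{equation}\label{eq:row}
ax_k+by_k+cu_k\le d.
\end{equation}
Polygons are compact and convex. They may be segments, points, or empty. The number of vertices of a polytope $P$ is written $|P|$.

\begin{assumption}\label{assum:bounded}
The rows of each stage have a nonempty bounded solution set. The initial set $\cX_0$ and the terminal set $\cX_\text{f}$ are nonempty polygons, given by their vertices in cyclic order.
\end{assumption}

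Put $m_N=|\cX_\text{f}|$ and $M=\sum_{k=0}^Nm_k$.

\subsection{Problem Statement}

The \emph{backward reachable set} $\cB_k$ consists of the states $\vx_k$ that can be steered to $\cX_\text{f}$ under the rows of stages $k,\dots,N-1$. The \emph{forward reachable set} $\cA_k$ consists of the states $\vx_k$ that can be reached from $\cX_0$ under the rows of stages $0,\dots,k-1$. The \emph{bidirectional reachable set} is $\cA_k\cap\cB_k$.

\begin{problem}
Under Assumption \ref{assum:bounded}, bound $|\cB_k|$, and construct an exact representation of $\cB_0,\dots,\cB_N$ that answers geometric queries quickly.
\end{problem}

Each arithmetic operation, comparison, and pointer operation has unit cost. Encoding lengths are bounded separately.

\subsection{Three-Term Form and Folding Stages}

Set $\Delta_{-1}=\Delta_0$, $\Delta_N=\Delta_{N-1}$, and $h_k=\frac12(\Delta_{k-1}+\Delta_k)$. The B-spline coefficients of the profile $x(s)$ are given by
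\begin{equation}\label{eq:z}
z_k=x_k-\tfrac12\Delta_{k-1}y_k,\qquad z_{k+1}=x_k+\tfrac12\Delta_ky_k.
\end{equation}
The two resulting expressions for $z_{k+1}$ agree by \eqref{eq:dynamics}. Thus, $\vx_k\mapsto(z_k,z_{k+1})$ and $(\vx_k,u_k)\mapsto(z_k,z_{k+1},z_{k+2})$ are linear bijections. Substituting $y_k=(z_{k+1}-z_k)/h_k$ and $u_k=(y_{k+1}-y_k)/\Delta_k$ turns \eqref{eq:row} into
\begin{equation}\label{eq:threeterm}
\alpha z_k+\beta z_{k+1}+\gamma z_{k+2}\le d,
\end{equation}
where
\begin{equation}\label{eq:alphagamma}
\alpha=\frac{c-b\Delta_k+\frac12a\Delta_k^2}{\Delta_kh_k},\qquad\gamma=\frac{c}{\Delta_kh_{k+1}}.
\end{equation}
Conversely, every inequality \eqref{eq:threeterm} is a row. Adding a constant to all $z_k$ adds it to all $x_k$. Hence, the bounded examples below can be translated so that $x_k>0$.

\begin{definition}\label{def:folding}
A row is \emph{direct} if $\alpha\gamma>0$ and \emph{reversing} if $\alpha\gamma<0$. A stage is \emph{folding} if it has both a direct and a reversing row. The number of folding stages is $Z$, and $\Lambda:=Z+\log_2M$.
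\end{definition}

For a single stage, write $(r,v,w)=(z_k,z_{k+1},z_{k+2})$, and let $Q\subset\R^3$ be the solution set of its $m=m_k$ rows. Then $P=\cB_{k+1}$ and $P'=\cB_k$ are related by
\begin{equation}\label{eq:step}
P'=\{(r,v)\mid\exists w,\ (r,v,w)\in Q,\ (v,w)\in P\}.
\end{equation}

\section{Exact Reachable Sets with Sharp Size Bounds}\label{sec:size}

Section \ref{subsec:onestep} analyzes one stage, and Section \ref{subsec:sizebound} draws the consequences for a whole path. Proofs are collected in Appendix \ref{app:proofs}.

\subsection{Growth in One Stage}\label{subsec:onestep}

\begin{lemma}\label{lem:count}
In \eqref{eq:step}, $|P'|\le2|P|+6m$. If the stage is not folding, then $|P'|\le|P|+6m$.
\end{lemma}

The factor $2$ is attained by a reflection relation in the sense of \cite{kaibel2011}. In an auxiliary plane with coordinates $(t,p)$, let
\[
\Pi(S)=\conv\{(t,t^2)\mid t\in S\}
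\]
for a finite set $S\subset\R$. Every element of $S$ gives a vertex. The \emph{fold at $\theta$} is the relation that sends $(t,p)$ to all $(t',p')$ with
\begin{equation}\label{eq:fold}
p'-2\theta t'=p-2\theta t,\qquad t\le t'\le2\theta-t.
\end{equation}

\begin{lemma}\label{lem:fold}
If $\max S<\theta$, then the fold at $\theta$ maps $\Pi(S)$ onto $\Pi(S\cup(2\theta-S))$.
\end{lemma}

Folds are realized by stages as follows. Choose $\theta_0,\dots,\theta_{N+1}$ with $\theta_k\ne\theta_{k+1}$. Define linear coordinates $(t_k,p_k)$ of the state $\vx_k$ by
\begin{equation}\label{eq:chart}
z_k=p_k-2\theta_kt_k,\qquad z_{k+1}=p_k-2\theta_{k+1}t_k.
\end{equation}
The dynamics then say precisely that $p-2\theta_{k+1}t$ has the same value at $k$ and $k+1$. Therefore, the two rows
\begin{equation}\label{eq:foldrows}
t_{k+1}\le t_k\le2\theta_{k+1}-t_{k+1}
\end{equation}
make the backward step a fold at $\theta_{k+1}$. One of them is direct and the other is reversing. Exchanging $t_k$ and $t_{k+1}$ makes the forward step a fold instead.

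To satisfy Assumption \ref{assum:bounded}, we add six rows that bound $|z_k|$, $|z_{k+1}|$, and $|z_{k+2}|$ by a constant large enough not to affect the constructed sets. These \emph{box rows} have $\alpha\gamma=0$.

\subsection{Size Guarantee}\label{subsec:sizebound}

\begin{theorem}\label{thm:size}
Under Assumption \ref{assum:bounded}, $|\cB_k|\le6\cdot2^ZM$ for every $k$. For all integers $Z\ge1$ and $M\ge16Z$, some instance with these parameters has $|\cB_0|\ge2^{Z-1}M$.
\end{theorem}

In applications, rows come from constraints
\begin{equation}\label{eq:continuous}
a(s)x+b(s)y+c(s)u\le d(s)
\end{equation}
imposed at one or both ends of every grid interval. Folding is then confined to a few stages near the singular points of \eqref{eq:continuous}.

\begin{proposition}\label{prop:fixed}
Suppose that all rows arise in this way. Let $\Sigma\subset[0,s_\text{f}]$ be a set of $n_\Sigma\ge1$ points, let $\delta(s)$ be the distance from $s$ to $\Sigma$, and let $L>0$. Assume that each constraint \eqref{eq:continuous} either has $c\equiv0$ or satisfies
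\begin{equation}\label{eq:regular}
|b(s)|\delta(s)\le L|c(s)|,\qquad|a(s)|\delta(s)^2\le L^2|c(s)|
\end{equation}
for all $s\notin\Sigma$. Then
\[
Z\le(4L\kappa+2)n_\Sigma,\qquad\kappa:=\max_k\Delta_k/\min_k\Delta_k.
\]
\end{proposition}

Appendix \ref{app:applicability} verifies \eqref{eq:regular} for jerk limits on a path with simple zero-inertia points. For such a path and bounded $\kappa$, the exact sets have $\cO(M)$ vertices on every grid. The next result shows that the constant must depend on the path.

\begin{proposition}\label{prop:physical}
For every $N\ge1$, there is a smooth regular two-axis path with the following property. On a uniform grid with $N$ intervals, for a suitable singleton $\cX_\text{f}$, suitable velocity and acceleration limits, and unit jerk limits convexified at a suitable reference profile, $|\cB_0|=2^N$. All limits are imposed at both ends of every interval.
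\end{proposition}

\section{Exact Reachable Sets with Optimal Complexity}\label{sec:algorithm}

Proposition \ref{prop:physical} rules out explicit vertex lists in general. This section describes the boundary of $P'$ through arcs of the boundary of $P$, and stores these arcs without copying them.

\subsection{Backward Propagation Process}

\subsubsection{Slab Decomposition}

Write a nonempty polygon $P$ as
\[
P=\{(v,w)\mid v\in I_P,\ f(v)\le w\le g(v)\},
\]
with $f$ convex and $g$ concave. Let $D$ be the projection of $Q$ to the $(v,w)$-plane, and let $I_Q$ be its range of $v$. The slices of $P$ and $D$ at $v$ are $P_v$ and $D_v$. For a row $i$ with $\alpha_i\ne0$, put
\[
U_i(v,w)=(d_i-\beta_iv-\gamma_iw)/\alpha_i,
\]
and let $U=\min_{\alpha_i>0}U_i$. On $D$, the value $U(v,w)$ is the largest $r$ with $(r,v,w)\in Q$. One boundary chain of $P'$ is therefore
\begin{equation}\label{eq:G}
G(v):=\max_{(r,v)\in P'}r=\max_{w\in P_v\cap D_v}U(v,w).
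\end{equation}
The opposite chain is treated by replacing $r$ with $-r$.

Project $Q$ to the $(r,v)$-plane and take the chain on which $r$ is maximal for given $v$. Lift each vertex of this chain to a vertex of $Q$, and join consecutive lifts by segments. The resulting polyline, called the \emph{ridge}, lies in $Q$. Its $w$-coordinate $w^\star(v)$ maximizes $U(v,\cdot)$ over $D_v$. By concavity, the maximum in \eqref{eq:G} is attained at the point of $P_v\cap D_v$ nearest to $w^\star(v)$.

Let $\Gamma$ consist of the edges of $Q$ and the segments of the ridge, projected to the $(v,w)$-plane. Let $T$ consist of the endpoints of $I_P$, the $v$-coordinates of the vertices of $Q$, and the $v$-coordinates of the endpoints of all nonempty sets $e\cap P$ with $e\in\Gamma$. Both $\Gamma$ and $T$ have $\cO(m)$ elements, regardless of $|P|$.

\begin{lemma}\label{lem:slab}
Let $I\subset I_P\cap I_Q$ be an open interval disjoint from $T$, and let $v_0\in I$. The set $P_v\cap D_v$ is either empty for all $v\in I$ or nonempty for all $v\in I$. In the second case, the following statements hold.
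\begin{enumerate}
\item If $f(v_0)\le w^\star(v_0)\le g(v_0)$, then $G$ is affine on $I$.
\item If $w^\star(v_0)<f(v_0)$, then $G(v)=U_i(v,f(v))$ on $I$. Here, $i$ is any row attaining the minimum in $U$ at $(v_0,f(v_0)-\epsilon)$ for all small $\epsilon>0$.
\item If $w^\star(v_0)>g(v_0)$, then $G(v)=U_i(v,g(v))$ on $I$. Here, $i$ is any row attaining the minimum in $U$ at $(v_0,g(v_0)+\epsilon)$ for all small $\epsilon>0$.
\end{enumerate}
\end{lemma}

In the last two cases, $G$ is affine on $I$ if $\gamma_i=0$. Otherwise, its vertices over $I$ are exactly the images of those of $f$ or $g$ under
\begin{equation}\label{eq:map}
A_i(v,w)=(U_i(v,w),v).
\end{equation}

\subsubsection{Shared Vertex Lists}

A \emph{search} in a list of points finds the place where a predicate on consecutive pairs changes value. The predicate must be monotone along the list and computable in $\cO(1)$ operations.

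\begin{lemma}\label{lem:lists}
Lists of at most $n\ge2$ planar points can be stored so that reversal and affine transformation cost $\cO(1)$ operations, while concatenation, splitting, indexed access, and search cost $\cO(\log n)$ operations. Every operation leaves its arguments intact.
\end{lemma}

Because arguments stay intact, one arc can appear in both chains of $P'$, and all earlier polygons remain available. Algorithm \ref{alg:step} summarizes one stage.

\begin{algorithm}[!t]
\caption{Exact backward step.}
\label{alg:step}
\begin{algorithmic}[1]
\REQUIRE The rows of $Q$; the chains $f,g$ of $P$ as shared lists.
\ENSURE The chains of $P'$, or the report that $P'=\varnothing$.
\STATE Compute $Q$, $D$, the ridge, and $\Gamma$.
\STATE Intersect each $e\in\Gamma$ with $P$, and sort $T$.
\STATE For each $v\in T$ with $P_v\cap D_v\ne\varnothing$, compute $(G(v),v)$.
\FOR{each open interval $I\subset I_P\cap I_Q$ between consecutive points of $T$}
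\STATE Apply Lemma \ref{lem:slab} at the midpoint of $I$.
\STATE In case 2 or 3 with $\gamma_i\ne0$, extract the vertices of $f$ or $g$ over $I$ and apply $A_i$.
\ENDFOR
\STATE Concatenate the results in order of $v$. Delete the points from line 3 that are collinear with their two neighbors.
\STATE Repeat for the opposite chain. If both lists are empty, report $P'=\varnothing$.
\STATE Recut the boundary at the vertices with extreme $r$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity and Optimality Guarantees}

\begin{theorem}\label{thm:algorithm}
Under Assumption \ref{assum:bounded}, repeated application of Algorithm \ref{alg:step} computes exact representations of $\cB_N,\dots,\cB_0$ with $\cO(M\Lambda)$ operations and storage in total. For any $k$, each of the following is then available in $\cO(\Lambda)$ operations: the number $|\cB_k|$, the vertex with a given index, a maximizer of a linear function over $\cB_k$, and the intersection of $\cB_k$ with a line. For rational input, all computed numbers have polynomial encoding length.
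\end{theorem}

The total cost is $\cO(M\log M)$ in the setting of Proposition \ref{prop:fixed} with fixed $L$, $\kappa$, and $n_\Sigma$. It is $\cO(M^2)$ in all cases. Neither term of $\Lambda$ can be removed.

\begin{theorem}\label{thm:lower}
Let $Z\ge0$ and $M\ge16(Z+1)$, with $M$ larger than an absolute constant. In the algebraic computation tree model, computing $|\cB_0|$ for instances with parameters $M$ and $Z$ requires $\Omega(M\Lambda)$ operations in the worst case.
\end{theorem}

\begin{remark}
Theorem \ref{thm:lower} applies to every representation that provides the number of vertices. It is not a lower bound for deciding feasibility alone.
\end{remark}

\section{Consequences for RDDP and Higher Orders}\label{sec:consequences}

\subsection{RDDP with Exact Reachable Sets}

Both passes of RDDP minimize a convex stage cost plus a convex approximation of the cost-to-go. The minimum is taken over the controls that satisfy the rows of stage $k$ and lead into $\cB_{k+1}$. The backward pass also needs a subgradient of this minimum with respect to $\vx_k$.

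\begin{corollary}\label{cor:rddp}
Given the representation of Theorem \ref{thm:algorithm} and a state $\vx_k\in\cB_k$, one can find in $\cO(\Lambda)$ operations at most six linear inequalities that may replace $\cB_{k+1}$ in this one-step problem. The admissible controls, the optimal value, and the subdifferential at $\vx_k$ are unchanged.
\end{corollary}

Thus, RDDP can work with the exact sets at an extra cost of $\cO(\Lambda)$ per one-step problem. Its global convergence theorem \cite[Theorem 2]{wang2026} then applies directly to convex OPP3 with linear constraints. In its convergence theorem for non-convex problems \cite[Theorem 3]{wang2026}, local exactness holds automatically whenever the convexified constraints are linear. The other hypotheses of these theorems are still needed.

\subsection{Bidirectional Sets and Fourth-Order OPP}

The three-term form is symmetric under reversal of the index, so Theorems \ref{thm:size} and \ref{thm:algorithm} also hold for $\cA_k$, with $\cX_0$ in place of $\cX_\text{f}$. In \cite{wang2026}, bidirectional sets are used for OPP2 but avoided for OPP3 because of approximation errors. With exact sets, a different obstacle appears.

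In fourth-order OPP, the state is $(x,x',x'')$ and the control $x'''$ is constant on each interval, where primes denote derivatives in $s$. Rows are again linear in state and control, with bounded solution sets.

\begin{theorem}\label{thm:hard}
The following statements hold for rational data, even on uniform grids with singleton boundary sets.
\begin{enumerate}
\item In OPP3, deciding whether $\cA_k\subset\cB_k$ for a given $k$ is coNP-complete.
\item In OPP3, computing $|\cA_k\cap\cB_k|$ is \#P-hard.
\item In fourth-order OPP, computing $|\cB_0|$ is \#P-hard.
\end{enumerate}
\end{theorem}

The inclusion in the first statement says that every motion that is admissible up to $s_k$ can be completed. The OPP3 reductions use many folding stages. For bounded $Z$, both polygons have linear size and both problems are easy.

\section{Conclusion}

The size of an exact OPP3 reachable set is governed by the folding stages. Each of them can double the number of vertices, and every other stage adds only a number proportional to its constraints. Since the doubling copies whole arcs, all backward sets can be computed with $\cO(M(Z+\log M))$ operations, which is optimal when vertex counts are required. Unless $\mathrm{FP}=\#\mathrm{P}$, no such result holds for bidirectional sets or for order four.

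These results concern linear or linearized constraints in exact arithmetic. They do not describe the reachable sets of the original non-convex jerk limits, and no floating-point implementation has been evaluated.

\appendices

\section{Applicability to Jerk Constraints}\label{app:applicability}

The jerk of axis $i$ is $\sqrt{2x}\,(2q_i'''x+3q_i''y+q_i'u)$. Let $J_i$ be its limit, let $\bar x(s)$ be a reference profile, and put $\mu=(2\bar x)^{-3/2}$. Convexification replaces $(2x)^{-1/2}$ by its tangent at $\bar x$, which gives
\begin{equation}\label{eq:jerk}
\pm(2q_i'''x+3q_i''y+q_i'u)\le J_i\mu(3\bar x-x).
\end{equation}
Thus, $c=\pm q_i'$, $b=\pm3q_i''$, and $a=\pm2q_i'''+J_i\mu$. Velocity limits, acceleration limits, and torque limits without viscous friction are linear and have $c\equiv0$.

\begin{example}
Let $\vq$ be of class $C^3$. Assume that the zeros of every $q_i'$, which are the zero-inertia points, are simple and lie in $(0,s_\text{f})$. Assume also that $\bar x(s)\ge c_0\min\{s,s_\text{f}-s\}^{4/3}$ for some $c_0>0$. Let $\Sigma$ consist of these zeros and the two endpoints.

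Near the endpoints, $|c|$ is bounded below, $b$ is bounded, and $a=\cO(\delta^{-2})$. Elsewhere, $a$ and $b$ are bounded, and $|c|$ is at least a constant multiple of $\delta$. Hence, \eqref{eq:regular} holds with $L$ independent of the grid.

For boundary states at rest, \cite{wang2026} modifies the dynamics on the first and last intervals. These intervals can be absorbed into $\cX_0$ and $\cX_\text{f}$, which then become segments.
\end{example}

\section{Proofs of Theorems and Propositions}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Since $Q$ is nonempty and bounded, $m\ge4$. If $Q$ is a point, regard it as one edge. Then $Q$ has at most $3m-6$ edges, by Euler's formula in dimension three and trivially in lower dimensions.

Let $R=Q\cap(\R\times P)$. For each vertex $\vxi'$ of $P'$, choose a vertex $\vrho$ of $R$ that projects to it. If $\vrho$ lies on an edge $e$ of $Q$, then it is an endpoint of $e\cap R$. This accounts for at most $6m-12$ vertices of $P'$.

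Otherwise, $\vrho$ lies in the relative interior of a face $F$ of $Q$ with $\dim F\ge2$. It also lies in the relative interior of a face $\R\times H$ of the prism, where $H$ is a face of $P$. These two faces have no common direction, because $\vrho$ is a vertex of $R$. Hence, $\dim F=2$, the face $F$ is not parallel to the $r$-axis, and $H$ is a vertex $\vxi$ of $P$. Charge $\vxi'$ to $\vxi$. As $\vrho$ is an endpoint of $R\cap(\R\times\{\vxi\})$, each $\vxi$ is charged at most twice. This proves the first bound.

Now let the stage be non-folding. Suppose that $\vxi'$ is charged to $\vxi$, and that $\vxi$ is not among the at most four vertices of $P$ with extreme $v$. Then $P$ is two-dimensional, and $\vxi$ is an endpoint of a slice $P_v$ of positive length. The face $F$ lies in the plane of some row $i$ with $\alpha_i\ne0$. Thus, the map $A_i$ in \eqref{eq:map} sends $\vxi$ to $\vxi'$ and sends a neighborhood of $\vxi$ in $P$ into $P'$.

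If $\gamma_i=0$, the image of this neighborhood contains a segment with $\vxi'$ in its relative interior, which is impossible. So $\gamma_i\ne0$. Move from $\vxi$ into $P$ with $v$ fixed. The sign of the change in $w$ depends only on $\vxi$, and $r$ changes by $-\gamma_i/\alpha_i$ times this change. In a non-folding stage, all nonzero ratios $\gamma_i/\alpha_i$ have the same sign. Therefore, $\vxi$ determines which endpoint of the slice of $P'$ at $v$ is $\vxi'$, and $\vxi$ is charged at most once. It follows that $|P'|\le(6m-12)+|P|+4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fold}]
The affine map
\[
\sigma(t,p)=(2\theta-t,\ p+4\theta(\theta-t))
\]
sends $(t,t^2)$ to $(2\theta-t,(2\theta-t)^2)$. The fold sends each $\vxi\in\Pi(S)$ to the segment from $\vxi$ to $\sigma(\vxi)$. Hence, the image of $\Pi(S)$ contains $\Pi(S)\cup\Pi(2\theta-S)$ and lies in the convex hull of this union. The image is convex, being a projection of a convex set.
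\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Let $Z_k$ count the folding stages with index at least $k$. Lemma \ref{lem:count} and backward induction give
\[
|\cB_k|\le2^{Z_k}\Big(m_N+6\sum_{j=k}^{N-1}m_j\Big)\le6\cdot2^ZM.
\]
For the lower bound, let $n=M-8Z\ge M/2$ and $\cX_\text{f}=\Pi(\{1,\dots,n\})$. Apply $Z$ backward folds, at $2^jn+\frac12$ for $j=0,\dots,Z-1$. Each uses eight rows. Here and below, the values $\theta_k$ in \eqref{eq:chart} that are not centers of folds are chosen to differ from their neighbors. By Lemma \ref{lem:fold}, $\cB_0=\Pi(\{1,\dots,2^Zn\})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
If \eqref{eq:continuous} is imposed at the left end of interval $k$, then \eqref{eq:alphagamma} shows that $\alpha\gamma$ has the sign of $c(c-b\Delta_k+\frac12a\Delta_k^2)$, with coefficients evaluated at $s_k$. At the right end, substitution of \eqref{eq:dynamics} gives the sign of $c(c+b\Delta_k+\frac12a\Delta_k^2)$, with coefficients evaluated at $s_{k+1}$. Both products vanish if $c\equiv0$.

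Put $\Delta=\max_k\Delta_k$. At a grid point with $\delta\ge2L\Delta$, condition \eqref{eq:regular} yields $|b|\Delta+\frac12|a|\Delta^2\le\frac58|c|$, so the row is not reversing. Each point of $\Sigma$ is within distance $2L\Delta$ of at most $4L\kappa+1$ grid points. These grid points are consecutive and belong to at most $4L\kappa+2$ intervals.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:physical}]
Take $s_k=k$, $\theta_k=2^{N+1-k}$, and the terminal point $\Pi(\{1\})$. By \eqref{eq:chart}, $y_k=z_{k+1}-z_k=2^{N+1-k}t_k$. The rows \eqref{eq:foldrows} become
\[
b_iy_k+2u_k\le d_{ik},\qquad i=1,2,
\]
with $b_1=1$, $b_2=3$, $d_{1k}=0$, and $d_{2k}=4^{N+1-k}$. Let $\mathcal T$ be the set of trajectories that satisfy these rows and the terminal condition. By Lemma \ref{lem:fold}, $\mathcal T$ is bounded, and its initial states form the polygon $\Pi(\{1,3,\dots,2^{N+1}-1\})$ with $2^N$ vertices.

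Let $\bar\zeta$ be the trajectory with $\bar x_0=\bar y_0=1$ and $\bar u_k=k+1$. All its entries are positive. Also put $\bar u_N=N+1$. For $\epsilon>0$, the set $\bar\zeta+\epsilon\mathcal T$ is described by a singleton terminal condition and the rows
\begin{equation}\label{eq:shifted}
b_iy_k+2u_k\le E_{ik}:=b_i\bar y_k+2\bar u_k+\epsilon d_{ik}
\end{equation}
for $k<N$. Define $E_{iN}$ by the same formula.

Put $\mu_k=(2\bar x_k)^{-3/2}$ and $\lambda_{ik}=3\mu_k\bar x_k/E_{ik}>0$. For $i=1,2$, choose a smooth function $q_i$ with $q_i'>0$ and
\[
q_i'(s_k)=2\lambda_{ik},\quad q_i''(s_k)=\tfrac13b_i\lambda_{ik},\quad q_i'''(s_k)=-\tfrac12\mu_k
\]
for $0\le k\le N$. Such a function is obtained by Hermite interpolation of $\log q_i'$. With $J_i=1$ and reference $\bar x$, the two constraints \eqref{eq:jerk} at $s_k$ are
\begin{gather}
b_iy_k+2u\le E_{ik},\label{eq:upper}\\
2\mu_kx_k-\lambda_{ik}(b_iy_k+2u)\le3\mu_k\bar x_k,\label{eq:lowerjerk}
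\end{gather}
where $u$ is the control of either adjacent interval.

For $u=u_k$, \eqref{eq:upper} is \eqref{eq:shifted}. For $u=u_{k-1}$, it has slack at least $2$ at $\bar\zeta$. Inequality \eqref{eq:lowerjerk} holds whenever $x_k\le\frac32\bar x_k$ and $y_k,u\ge0$. Hence, for small $\epsilon$, all jerk rows and the conditions $x_k\ge0$ hold throughout $\bar\zeta+\epsilon\mathcal T$. Choose the velocity and acceleration limits large enough to hold there as well. Since $q_i'>0$, the three kinds of limits bound $x_k$, $y_k$, and $u_k$ in turn, so Assumption \ref{assum:bounded} holds. The feasible trajectories are exactly $\bar\zeta+\epsilon\mathcal T$, and $|\cB_0|=2^N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slab}]
A segment $e\in\Gamma$ whose range of $v$ meets $I$ is the graph of an affine function on all of $I$, also written $e$. By the definition of $T$, the range of $v$ on $e\cap P$ either contains $I$ or misses it. By continuity, exactly one of
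\begin{equation}\label{eq:trichotomy}
e<f,\qquad f\le e\le g,\qquad e>g
\end{equation}
holds throughout $I$.

Let $F$ be a face of $Q$, possibly $Q$ itself, whose range of $v$ meets $I$. We claim that its projection to the $(v,w)$-plane, restricted to $I$, is $\{e_1(v)\le w\le e_2(v)\}$ with $e_1,e_2\in\Gamma$. The projection has no vertex over $I$, so its upper boundary is affine there. At $v_0$, this boundary is attained at a vertex of the slice of $F$, which lies on an edge of $F$. The projection of this edge stays below the boundary and touches it at the interior point $v_0$. So the two coincide on $I$. The lower boundary is analogous, and the claim follows.

For $F=Q$, the set $P_v\cap D_v$ is empty exactly when $e_2(v)<f(v)$ or $e_1(v)>g(v)$. By \eqref{eq:trichotomy}, this condition does not depend on $v\in I$.

Assume that the intersection is nonempty. On $I$, the function $w^\star$ is a single segment of $\Gamma$, so \eqref{eq:trichotomy} applies to it. In case 1, $G$ is the $r$-coordinate of the ridge and is affine on $I$.

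In case 2, $w^\star<f$ on $I$. The interval $D_v$ contains $w^\star(v)$ and a point of $P_v$, so it contains $f(v)$. Concavity gives $G(v)=U(v,f(v))$. Let $F$ be the face of $Q$ on which row $i$ is tight. Its projection is the closed set $\{(v,w)\in D\mid U=U_i\}$. By the choice of $i$, the boundaries of this set satisfy $e_1(v_0)<f(v_0)\le e_2(v_0)$. By \eqref{eq:trichotomy}, $e_1<f\le e_2$ on all of $I$. Hence, $U(v,f(v))=U_i(v,f(v))$ on $I$. Case 3 is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lists}]
A \emph{handle} consists of a pointer to a node, an affine map, and a reversal bit. It represents the list of that node after transformation and possible reversal. A \emph{node} is either a single point or an ordered pair of handles, which represents their concatenation. Each node stores its height, its length, and its first and last points. The heights of its two children differ by at most one, so a list of length $n$ has height $\cO(\log n)$. Nodes are never modified and may be shared.

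Reversal and transformation create one new handle. A handle is \emph{opened} by composing its map and bit with those of the two child handles, and exchanging the resulting handles if its bit is set. Opening a handle and creating a node from two handles both cost $\cO(1)$.

The usual algorithms for AVL trees concatenate trees of heights $h_1,h_2$ in $\cO(|h_1-h_2|+1)$ steps and split a tree of height $h$ in $\cO(h)$ steps; see \cite{rytter2003} for the version with shared nodes. They only read heights and lengths, open nodes, and create nodes, so they apply to handles unchanged.

Indexed access is one descent guided by the lengths. A search is also one descent. At each node, it tests the pair formed by the last point of the left child and the first point of the right child.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Store each polygon by the vertex lists of its chains $f$ and $g$. By Theorem \ref{thm:size}, each list operation on them costs $\cO(\Lambda)$.

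\emph{Queries.} The vertex count and indexed access follow from the two lists, after comparing their endpoints. A search by abscissa evaluates $f$ or $g$, which also handles vertical lines. A search by slope maximizes a linear function. For a nonvertical line $w=\ell(v)$, the function $f-\ell$ is convex. One search finds its minimum, and one search on each side finds the interval $\{f\le\ell\}$. Intersecting this interval with $\{g\ge\ell\}$, which is found in the same way, answers the query.

\emph{Correctness.} The domain of $G$ is a closed interval or empty. By Lemma \ref{lem:slab}, its endpoints lie in $T$. The list concatenated in line 8 consists of points on the graph of $G$ and contains all its vertices. Only the points over $T$ can fail to be vertices, and the collinearity test removes exactly those that do. The two chains give the cyclic vertex list of $P'$. Searches by slope locate the vertices with extreme $r$. A constant number of splits, reversals, and concatenations then produces the chains over the $r$-axis, which the next stage requires. If $P'$ is empty, so are all sets with smaller index.

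\emph{Cost.} The polytope $Q$ and the lower envelope $U$ are intersections of at most $m$ half-spaces in $\R^3$, and are computed in $\cO(m\log m)$ operations \cite{preparata1979}. If $Q$ is lower-dimensional, its affine hull is first found by linear programming in fixed dimension \cite{megiddo1984}. Planar convex hulls give $D$ and the ridge within the same bound. After $\cO(m\log m)$ preprocessing, planar point location \cite{kirkpatrick1983} finds a row attaining $U$ at a given point in $\cO(\log m)$ operations. The perturbation $\epsilon$ in Lemma \ref{lem:slab} is treated symbolically.

The rest of the stage uses $\cO(m)$ queries and list operations, on lists of length $\cO(|P|+m)$. Stage $k$ therefore costs $\cO(m_k\Lambda)$. Building the terminal lists and summing over $k$ gives $\cO(M\Lambda)$ operations, and hence the same bound on storage.

\emph{Encoding length.} Each vertex of $\cB_k$ is the projection of a vertex of the polytope of feasible trajectories from stage $k$. By Cramer's rule, it has polynomial encoding length. Consider a handle used in the coordinates of $\cB_k$ that points to a node created in the coordinates of $\cB_j$. Its map is a product of one map \eqref{eq:map} from each of the stages $k,\dots,j-1$. Indeed, this property is preserved by opening handles, by creating nodes, and by line 6. Such products have polynomial encoding length. Lengths of lists have $\cO(\Lambda)$ bits. Every other number is an expression of bounded size in these quantities and the input.
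\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the theorem of Ben-Or \cite{benor1983}: an algebraic computation tree that decides membership in a subset of $\R^m$ with $C$ connected components has height at least $c_1\log C-c_2m$, where $c_1,c_2>0$ are absolute constants.

Let $m=\lfloor M/4\rfloor$, $n=M-8(Z+1)-m\ge M/4$, and $\nu=2^Zn$. As in the proof of Theorem \ref{thm:size}, use stages $1,\dots,Z$ to obtain $\cB_1=\Pi:=\Pi(\{1,\dots,\nu\})$. Stage $0$ has six box rows and the two rows expressing $t_0=t_1$, which imply $p_0=p_1$. For a parameter $\boldsymbol\eta\in\R^m$, it also has the rows
\begin{equation}\label{eq:tests}
p_0-2\eta_jt_0+\eta_j^2\ge\tfrac1{16},\qquad j=1,\dots,m.
\end{equation}
The two rows of the equality have the same product $\alpha\gamma$, and the rows \eqref{eq:tests} have $\gamma=0$. So stage $0$ is not folding, and the instance has parameters $M$ and $Z$. The set $\cB_0$ is the part of $\Pi$ that satisfies \eqref{eq:tests}.

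The left side of \eqref{eq:tests} equals $(p_0-t_0^2)+(t_0-\eta_j)^2$. At the midpoint of any edge of $\Pi$, it is at least $\frac14$. Thus, every edge of $\Pi$ contains an edge of $\cB_0$, and $|\cB_0|=\nu$ holds exactly when $\cB_0=\Pi$. This happens exactly when every $\eta_j$ has distance at least $\frac14$ from $\{1,\dots,\nu\}$.

The set of such $\boldsymbol\eta$ has $(\nu+1)^m$ components. The rows \eqref{eq:tests} are formed from $\boldsymbol\eta$ in $\cO(m)$ operations, and all other data are constants. Computing $|\cB_0|$ therefore takes at least $c_1m\log\nu-\cO(M)=\Omega(M\Lambda)$ operations.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rddp}]
Write $\vx_k$ as $(r,v_0)$ and let $P=\cB_{k+1}$. Take the two bounds that define $I_P$, and the inequalities of the edges of $f$ and $g$ whose range contains $v_0$. There are at most two such edges in each chain, and they are found by searches. If $I_P$ is a point, take $f(v_0)\le w\le g(v_0)$ instead of the edges.

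These inequalities describe $P$ in a strip around the line $v=v_0$. The control does not affect $v=z_{k+1}$. So the original and modified one-step problems agree for all states near $\vx_k$. Their extended-real value functions are convex and coincide near $\vx_k$, and hence have the same subdifferential there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $\omega_1,\dots,\omega_n,W$ be positive integers with $n\ge2$ and $W<\omega:=\sum_i\omega_i$. Let $\chi$ be the number of index sets whose weights sum to $W$. Deciding whether $\chi>0$ is NP-complete, and computing $\chi$ is \#P-complete; see \cite{garey1979,lifshits2007}. Let $\ell$ be the least integer with $K:=2^\ell+1\ge\omega+2$.

\emph{Two polygons.} Let $\lambda_1,\lambda_2,\dots$ be positive numbers, each larger than the sum of its predecessors. Let $S^{(i)}$ be the set of subset sums of $\lambda_1,\dots,\lambda_i$, shifted by a number $t^0$. This set is symmetric about
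\[
\theta^{(i)}=t^0+\tfrac12(\lambda_1+\dots+\lambda_i).
\]
Moreover, $\theta^{(i)}>\max S^{(i-1)}$ and $2\theta^{(i)}-S^{(i-1)}=S^{(i-1)}+\lambda_i$. By Lemma \ref{lem:fold}, the folds at $\theta^{(1)}<\dots<\theta^{(i)}$ map the point $\Pi(\{t^0\})$ onto $\Pi(S^{(i)})$.

First take $t^0=K-W$ and $\lambda_i=2^{i-1}K+\omega_i$ for $i\le n$. This gives
\[
S_1=\{(j+1)K+\omega(j)-W\mid0\le j<2^n\},
\]
where $\omega(j)$ is the sum of the weights selected by the binary digits of $j$. Consecutive elements differ by at least $K-\omega\ge2$. Since $|\omega(j)-W|<K$, exactly $\chi$ elements are multiples of $K$.

Next take $t^0=1$ and the sequence
\[
1,2,\dots,2^{\ell-1},\ K,2K,\dots,2^nK.
\]
This gives the set $S_2$ of integers in $[1,2^{n+1}K-1]$ that are not multiples of $K$. The set $S_1$ lies in the interior of this interval. The last fold for $S_2$ is at $2^nK$, and the last fold for $S_1$ is at a smaller number.

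\emph{Statements 1 and 2.} Use the first $n$ stages as forward folds for $S_1$, and the remaining $\ell+n+1$ stages as backward folds for $S_2$. Consecutive centers differ, so \eqref{eq:chart} is well defined. All data, including the box rows, have polynomial encoding length. In the coordinates $(t_n,p_n)$,
\[
\cA_n=\Pi(S_1),\qquad\cB_n=\Pi(S_2).
\]
Both polygons lie in $\Pi(\{1,\dots,2^{n+1}K-1\})$. Inside this polygon, $\Pi(S_2)$ is defined by the linear inequalities
\[
(p-t^2)+(t-jK)^2\ge1,\qquad1\le j<2^{n+1},
\]
whose boundary lines pass through the points of the parabola at $jK\pm1$.

If $jK\notin S_1$, the $j$-th inequality holds on all of $\Pi(S_1)$. If $jK\in S_1$, it fails at that vertex and holds strictly at all other vertices. The part it removes lies in the strip $|t-jK|\le1$, and these strips are disjoint. Thus, each of $\chi$ vertices is replaced by two vertices, and
\[
|\cA_n\cap\cB_n|=2^n+\chi.
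\]
Also, $\cA_n\subset\cB_n$ holds exactly when $\chi=0$. This proves both hardness claims. For membership in coNP, the index of a vertex of $\cA_k$ outside $\cB_k$ certifies non-inclusion. It can be checked in polynomial time by Theorem \ref{thm:algorithm}.

\emph{Statement 3.} On the unit grid, the cubic B-spline coefficients $z_k$ of $x(s)$ are defined by
\begin{gather*}
x(s_k)=\tfrac16(z_k+4z_{k+1}+z_{k+2}),\quad x'(s_k)=\tfrac12(z_{k+2}-z_k),\\
x''(s_k)=z_k-2z_{k+1}+z_{k+2}.
\end{gather*}
The control is their third difference. So a stage may impose arbitrary linear rows on $z_k,\dots,z_{k+3}$, together with large box rows.

Keep $z_k$ in register $k\bmod3$. A backward step overwrites one register, subject to linear rows on its old value, its new value, and the other two registers. The equality $z_k=z_{k+3}$ skips a turn, so any chosen register can be overwritten within three stages.

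Call the registers $t$, $\tau$, and $p$. A fold on $(t,p)$ takes three overwrites: replace $p$ by $p-2\theta t$, replace $t$ by any value in $[t,2\theta-t]$, and replace $p$ by $p+2\theta t$. The same applies to $(\tau,p)$. Start from the terminal point $(K-W,\,1,\,(K-W)^2+1)$. Apply the folds for $S_1$ to $(t,p)$, and then the folds for $S_2$ to $(\tau,p)$. Folds commute with translations of $p$, so the result is
\[
\{(t,\tau,p_1+p_2)\mid(t,p_1)\in\Pi(S_1),\ (\tau,p_2)\in\Pi(S_2)\}.
\]
One more stage keeps the registers fixed and imposes $t=\tau$.

Let $f_i$ and $g_i$ be the lower and upper chains of $\Pi(S_i)$. Then $\cB_0$ is affinely equivalent to the polygon
\[
f_1(t)+f_2(t)\le p\le g_1(t)+g_2(t),\quad t\in I,
\]
where $I=[\min S_1,\max S_1]$. Its upper chain is a segment. This segment is disjoint from the lower chain, because $f_2<g_2$ on $I$. Since $f_1$ and $f_2$ are convex, the lower chain has its vertices exactly over $(S_1\cup S_2)\cap I$. The interval $I$ contains $(2^n-1)K+\omega+1$ integers, of which $2^n$ are multiples of $K$. Exactly $\chi$ of these multiples lie in $S_1$. Therefore,
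\[
|\cB_0|=(2^n-1)(K-1)+\omega+2+\chi,
\]
which determines $\chi$.
\end{proof}

\end{document}
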